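\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rob}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Robustness and Optimality of Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear support vector machines (SVMs), regularization is equivalent to robustness against disturbances of bounded total size. For kernel machines and disturbances in the sample space this identity fails. We show that a statistical form of it holds for every metric and every input distribution. If any method can match the best robust classifier at disturbance budget $c$ using $m$ samples, then the ordinary SVM, with a kernel that does not depend on the labels, matches the best robust classifier at budget $O(c\log m)$ using $O(m)$ samples, with a constant factor lost in accuracy. Nothing depends on the dimension. For Euclidean disturbances $\log m$ improves to $\sqrt{\log m}$. Both factors are necessary, up to $\log\log m$, for every kernel method. The converse is false: there are problems that the linear SVM learns from $O(n)$ samples, while under any metric that makes the targets robust, learning from robustness alone takes $e^{\Omega(n)}$ samples.
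\end{abstract}

\section{Introduction}

A support vector machine \citep{Boser92,Cortes95} minimizes the hinge loss plus a penalty on the norm of the classifier. \citet{Xu09} gave this penalty a second meaning. For linear classifiers and non-separable data, the penalized loss is the worst loss that an adversary can cause by moving the training points, subject to a bound on the sum of the displacements. They derived consistency by cutting the sample space into small bricks and pairing test points with training points inside each brick, and they proposed robustness as the explanation of generalization. Their paper ends by asking how much can be gained by giving up regularization in favor of robustness to a well-chosen model of the disturbance.

For nonlinear classifiers the two notions separate. A kernel SVM is robust to disturbances in the feature space. For a smooth kernel this implies robustness in the sample space, but it is a much stronger demand.\footnote{The appendix of the arXiv version of \citet{Xu09} states that for a radial kernel the supremum of $\langle w,\Phi(x-\delta)\rangle$ over $\|\delta\|\le c$ equals the supremum of $\langle w,\cdot\rangle$ over a ball around $\Phi(x)$. Only ``$\le$'' is true. For $w=\Phi(x)$ the first supremum is $k(x,x)$ and the second is strictly larger.} The classifiers that are robust in the sample space form a Lipschitz ball rather than a Hilbert ball. Moreover, disturbances are often measured in metrics, such as $\ell_\infty$ or edit distance, that are far from Hilbertian. One would therefore expect a method that uses robustness directly to be far ahead of every kernel machine.

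In this paper we determine how far ahead it can be. We fix an arbitrary metric space and an arbitrary input distribution, and ask how many labeled samples are needed to match the best robust classifier, with no restriction on its form. We then compare the SVM with the best learning rule for this particular space and distribution. Our contributions are the following.
\begin{itemize}
\item We prove that some kernel always makes the SVM nearly optimal. If $m$ samples suffice for some rule at budget $c$ and accuracy $\eps$, then $O(m/\eps^3)$ samples suffice for the SVM at budget $O(c\log(m/\eps))$ and accuracy $O(\eps)$. The constants are universal.
\item We characterize the sample complexity of learning from robustness, up to the same factors, by the number of cells in a certain random partition. This number replaces the number of bricks, and can be exponentially smaller.
\item For Euclidean disturbances, in any dimension, we reduce the logarithm to its square root.
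\item We show that both factors are optimal up to $\log\log m$. With a smaller increase in the budget, every kernel method can fail even when given $e^{\sqrt m}$ samples.
\item We show that the roles cannot be exchanged. On some problems, no metric on the sample space lets robustness alone account for the sample complexity of the linear SVM.
\end{itemize}

\subsubsection*{Robustness and Sample Complexity}
We explain how these statements differ from earlier ones. The identity of \citet{Xu09} has been extended through optimal transport \citep{Blanchet19,Shafieezadeh19,Cranko21}. For nonlinear classifiers it leads to the Lipschitz penalty of \citet{Luxburg04}. These are statements about objective functions, and they do not compare what different penalties can learn.

General bounds based on robustness count small sets that cover the space or the data \citep{Xu12,Gottlieb14,Kawaguchi22}. Packing numbers give the right answer in the worst case over distributions \citep{Ashlagi26}. For a given high-dimensional distribution they can be exponentially too large, because they ignore concentration of measure. Learning under a fixed distribution is governed by the metric entropy of the function class \citep{Benedek91}, but small entropy does not by itself help a kernel method: sparse linear classes have small entropy and defeat all kernels \citep{Warmuth05,Kamath20}.

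The closest results show that linear methods are optimal under further assumptions. \citet{Bizeul25} prove that polynomial regression is minimax for Lipschitz functions, in a range of sample sizes, under the Gaussian and certain other log-concave measures. \citet{Johnson23}, following \citet{HaoChen21}, measure robustness by a quadratic form, so that the class is an ellipsoid to begin with, and identify the best linear representation. In Gaussian observation models linear estimators are nearly minimax over quadratically constrained sets \citep{Donoho90,Juditsky18}. In the generality needed for a Lipschitz ball the loss there grows with the number of constraints, hence with the size of the sample space. We know of no earlier comparison of kernel methods with arbitrary methods that holds for every metric and every distribution.

Several of our tools are borrowed. Random threshold partitions come from locality-sensitive hashing \citep{Indyk98}, and kernels built from random partitions appear in \citet{Rahimi07}. Turning many slowly varying functions into many separated sets is the theme of higher-order Cheeger inequalities \citep{Lee14}. Other sources are named where they are used.

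{\bf Structure of the Paper:} Section~\ref{sec.setup} defines the problem and shows how partitions yield kernels. Section~\ref{sec.main} proves that the SVM is nearly optimal, and Section~\ref{sec.euclid} treats Euclidean disturbances. The lower bounds are in Section~\ref{sec.lower}, and the failure of the converse is in Section~\ref{sec.converse}. Section~\ref{sec.conclude} concludes.

{\bf Notation:} Throughout, $(\X,d)$ is a complete separable metric space and $\mu$ is a Borel probability measure on it. The norm of $L^1(\mu)$ is $\|\cdot\|_1$. A {\em classifier} is a Borel function $f:\X\to[-1,1]$. The set of Lipschitz classifiers is $\F$, and $L(f)$ is the Lipschitz constant of $f$. We write $\clip$ for truncation to $[-1,1]$, and set $\sgn(0)=1$. A Lipschitz classifier on a subset of a metric space extends to the whole space with the same constant, and we use this without comment. Logarithms are natural.

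\section{Robust Classification and Partitions}\label{sec.setup}

Let $P$ be a distribution on $\X\times\{-1,+1\}$ with marginal $\mu$. The hinge risk of a classifier is
\[R_P(f)\triangleq\E[1-yf(x)].\]
This is twice the error probability of predicting $+1$ with probability $(1+f(x))/2$, so random guessing has risk $1$. A {\em disturbance} replaces $x$ by a random point $z\in\X$, which may depend on $(x,y)$ in any way. As in the aggregated uncertainty sets of \citet{Xu09}, only the average displacement is constrained.

\begin{definition}
The {\em robust Bayes risk} at budget $c>0$ is
\[\Rob_P(c)\triangleq\inf_f\ \sup_{\E d(x,z)\le c}\E[1-yf(z)],\]
where $f$ ranges over all continuous classifiers.
\end{definition}

The next formula is a case of Wasserstein duality \citep{Blanchet19}. We include the short proof.

\begin{proposition}\label{prop.dual}
$\Rob_P(c)=\inf_{f\in\F}\{R_P(f)+cL(f)\}$.
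\end{proposition}
\begin{proof}
The inequality ``$\le$'' is clear. Fix a continuous classifier $f$ and let $v(s)$ be its worst risk at budget $s\ge0$. Since disturbances can be mixed, $v$ is concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $c$. Thus $v(c)\ge\lambda c+\E[1-yf(z)-\lambda d(x,z)]$ for every disturbance of finite cost. Choose $z$ optimally among $x$ and those of the first $n$ points of a dense sequence that lie within distance $n$ of $x$. Letting $n\to\infty$ gives
\[v(c)\ge\lambda c+\E\sup_{z}[1-yf(z)-\lambda d(x,z)].\]
The classifier $g(x)=\inf_z[f(z)+\lambda d(x,z)]$ has $L(g)\le\lambda$ and $g\le f$. For either label the last supremum is at least $1-yg(x)$. Hence $v(c)\ge cL(g)+R_P(g)$.
\end{proof}

\begin{definition}
The {\em sample complexity} $m^*(c,\eps)$ is the least $m\ge1$ for which some learning rule, given $m$ i.i.d.\ samples from $P$, returns a classifier $\hat f$ with
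\[\E R_P(\hat f)\le\Rob_P(c)+\eps\qquad\text{for every $P$ with marginal $\mu$}.\]
\end{definition}

The rule may be randomized, may depend on $d,\mu,c,\eps$, and has no computational limit. We do not ask that $\hat f$ itself be robust, so $m^*$ is also a lower bound for rules whose output must be robust.

We compare such rules with the SVM in the form studied by \citet{Xu09}, without offset. Let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a Borel map into the unit ball of a separable Hilbert space. The SVM finds a solution $w_m$ of
\begin{equation}\label{equ.svm}
\min_w:\quad \frac{3\|w\|}{\sqrt m}+\frac1m\sum_{i=1}^m\max\big[1-y_i\langle w,\Phi(x_i)\rangle,\,0\big]
\end{equation}
and returns $f_m=\clip\langle w_m,\Phi(\cdot)\rangle$. A standard argument, given in Appendix~A, shows that for every $w$,
\begin{equation}\label{equ.oracle}
\E R_P(f_m)\le\E\max\big[1-y\langle w,\Phi(x)\rangle,\,0\big]+\frac{3\|w\|+4}{\sqrt m}.
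\end{equation}

For a finite Borel partition $\Pi$ of $\X$, let $\dev(f,\Pi)$ be the minimum of $\|f-g\|_1$ over classifiers $g$ that are constant on each cell.

\begin{definition}
An {\em $(N,b,\eta)$-partition} is a random partition $\Pi$, with finitely many possible values, each having at most $N$ cells, such that
\[\E\dev(f,\Pi)\le bL(f)+\eta\qquad\text{for every }f\in\F.\]
\end{definition}

A partition into $N$ bricks of diameter $b$ is an $(N,b,0)$-partition. But the cells need not be small. For the uniform measure on the unit sphere of $\R^n$, concentration shows that a single cell suffices with $b=O(1/\sqrt n)$, while the number of bricks of any diameter below $1$ is at least exponential in $n$.

\begin{proposition}\label{prop.kernel}
Let $\Pi$ be an $(N,b,\eta)$-partition with $b>0$, and let $k(x,x')$ be the probability that $x$ and $x'$ lie in the same cell. The SVM with this kernel satisfies, for all $P$ with marginal $\mu$ and all $m$,
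\[\E R_P(f_m)\le\Rob_P(b)+\eta+7\sqrt{N/m}.\]
\end{proposition}
\begin{proof}
Suppose $\Pi=\Pi_j$ with probability $\pi_j$. A feature map of norm one is $\Phi(x)=(\sqrt{\pi_j}\,\mathbf 1\{x\in A\})_{j,\,A\in\Pi_j}$. Given $f\in\F$, let $g_j$ attain $\dev(f,\Pi_j)$ and put $w=(\sqrt{\pi_j}\,g_j(A))_{j,A}$. Then $\|w\|^2\le N$, and $g=\langle w,\Phi\rangle=\sum_j\pi_jg_j$ is a classifier with $\|f-g\|_1\le bL(f)+\eta$. By~(\ref{equ.oracle}),
\[\E R_P(f_m)\le R_P(f)+bL(f)+\eta+7\sqrt{N/m}.\]
Take the infimum over $f$ and apply Proposition~\ref{prop.dual}.
\end{proof}

Thus an $(N,b,\eta)$-partition gives a single feature space in which every classifier that is robust in the sample space is close to a linear classifier of norm at most $\sqrt N$.

\section{Optimality of Regularization}\label{sec.main}

We now show that the existence of any successful learning rule forces such a partition to exist.

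\begin{theorem}\label{thm.main}
Let $c>0$ and $\eps\in(0,1)$, and put
\[N=40\,m^*(c,\eps)/\eps,\qquad\tau=2\log N.\]
There is an $(N,\,320\tau c,\,322\eps)$-partition. Consequently there is a kernel, depending only on $(\X,d,\mu,c,\eps)$, such that for all $P$ with marginal $\mu$ and all $m$, the SVM~(\ref{equ.svm}) satisfies
\[\E R_P(f_m)\le\Rob_P(320\tau c)+322\eps+7\sqrt{N/m}.\]
\end{theorem}

The idea is as follows. If there is no good partition, then by duality there is a random Lipschitz function whose values distinguish many regions of $\X$. Cutting along the level sets of independent copies of this function produces many small sets that are far from one another. These sets can be labeled arbitrarily without loss of robustness, and no rule can learn such a labeling. Three lemmas make this precise.

A {\em mixture} is a finitely supported probability measure $\nu$ on $\F$. We write
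\[L_\nu\triangleq\E_{f\sim\nu}L(f),\qquad\rho_\nu(x,x')\triangleq\E_{f\sim\nu}|f(x)-f(x')|.\]
Then $\rho_\nu$ is a pseudometric, and $\rho_\nu\le\min(2,L_\nu d)$.

\begin{lemma}\label{lem.minimax}
Let $b>0$. Suppose that for every mixture $\nu$ some partition $\Pi$ with at most $N$ cells has $\E_{f\sim\nu}\dev(f,\Pi)\le bL_\nu+\eta$. Then an $(N,b,\eta')$-partition exists for every $\eta'>\eta$.
\end{lemma}
\begin{proof}
Let $\kappa=(\eta'-\eta)/3$. Only functions with $bL(f)\le1$ need to be considered, since $\dev\le1$. For each $\ell$ the set $\{f\in\F:L(f)\le\ell\}$ is totally bounded in $L^1(\mu)$, by tightness of $\mu$ and the Arzel\`a--Ascoli theorem. Take a $\kappa$-net of this set for each $\ell=i\kappa/b$, $1\le i\le\lceil1/\kappa\rceil$, and let $f_1,\dots,f_n$ be the union of the nets. Every $f$ under consideration has an $f_j$ with $\|f-f_j\|_1\le\kappa$ and $bL(f_j)\le bL(f)+\kappa$.

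Consider the vectors $\big(\dev(f_j,\Pi)-bL(f_j)\big)_{j\le n}$, over all $\Pi$ with at most $N$ cells. Their convex hull meets $(-\infty,\eta+\kappa)^n$. Otherwise a separating hyperplane would have a nonnegative normal, and hence would give a mixture that violates the hypothesis. So some finitely supported random $\Pi$ has $\E\dev(f_j,\Pi)\le bL(f_j)+\eta+\kappa$ for all $j$. Since $\dev(f,\Pi)\le\dev(f_j,\Pi)+\|f-f_j\|_1$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem.cut}
Let $\nu$ be a mixture with $L_\nu>0$, let $r>0$ and $t\ge1$, and put $\tau=2t$. There is a random countable family of disjoint Borel sets such that:
\begin{enumerate}
\item[(I)] points in different sets are at $d$-distance at least $r/(\tau L_\nu)$;
\item[(II)] each $x\in\X$ belongs to some set with probability at least $1/10$;
\item[(III)] if $\rho_\nu(x,x')\ge r$, then $x$ and $x'$ belong to the same set with probability at most $e^{-t}$.
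\end{enumerate}
\end{lemma}
\begin{proof}
Draw a Poisson process of pairs $(f,\theta)\in\F\times[-1,1]$ with intensity $(t/r)\,\nu(df)\,d\theta$, and let $\delta=r/(4tL_\nu)$. Keep the points $x$ with $|f(x)-\theta|>\delta L(f)$ for every pair, and group them according to the signs of the numbers $f(x)-\theta$.

If $x$ and $x'$ are in different groups, some pair has $|f(x)-f(x')|>2\delta L(f)$, so $d(x,x')>2\delta$. This is (I). The number of pairs that discard a given $x$ is Poisson with mean at most $2\delta L_\nu t/r=1/2$, which gives (II). The number of pairs with $\theta$ strictly between $f(x)$ and $f(x')$ is Poisson with mean $t\rho_\nu(x,x')/r$, which gives (III).
\end{proof}

\begin{lemma}\label{lem.label}
Let $A_1,A_2,\dots$ be disjoint Borel sets with $\mu(A_i)\le\eps/m^*(c,\eps)$. Let $h_i\in[0,1]$ and $\Lambda\ge0$, and suppose that $\Lambda\, d(x,x')\ge h_i+h_j$ whenever $x\in A_i$, $x'\in A_j$ and $i\ne j$. Then
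\[\sum_ih_i\,\mu(A_i)\le c\Lambda+2\eps.\]
\end{lemma}
\begin{proof}
We may assume the family is finite. Let $\sigma_i$ be independent uniform signs. Under $P_\sigma$ the label is $\sigma_i$ on $A_i$ and a fair coin elsewhere, so that $R_{P_\sigma}(f)=1-\sum_i\sigma_i\int_{A_i}f\,d\mu$. The function equal to $\sigma_ih_i$ on $A_i$ extends to a $\Lambda$-Lipschitz classifier. Hence
\[\Rob_{P_\sigma}(c)\le1-\sum_ih_i\,\mu(A_i)+c\Lambda.\]
Run the optimal rule on $m^*(c,\eps)$ samples. They hit $A_i$ with probability at most $\eps$, and conditionally on missing it, $\sigma_i$ is a uniform sign independent of the output $\hat f$. Therefore $\E[\sigma_i\int_{A_i}\hat f\,d\mu]\le\eps\mu(A_i)$, and $\E R_{P_\sigma}(\hat f)\ge1-\eps$. Comparing with the guarantee of the rule proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Fix a mixture $\nu$, and write $\rho=\rho_\nu$ and $L=L_\nu$. We verify the hypothesis of Lemma~\ref{lem.minimax}. It is trivial if $L=0$, so let $L>0$. Define
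\[r(x)\triangleq\sup\big\{r\ge0:\ \mu\{x':\rho(x,x')<r\}\le1/N\big\}.\]
Then $0\le r(x)\le2$ and $|r(x)-r(x')|\le\rho(x,x')$, and
\begin{equation}\label{equ.balls}
\mu\{x':\rho(x,x')<r(x)\}\le1/N\le\mu\{x':\rho(x,x')\le r(x)\}.
\end{equation}

\noindent Step 1: We show that
\begin{equation}\label{equ.radius}
\int r(x)\,d\mu(x)\le160\,(c\tau L+\eps).
\end{equation}
For $j\ge0$ let $\X_j=\{x:2^{-j}<r(x)\le2^{1-j}\}$. Apply Lemma~\ref{lem.cut} with $r=2^{-j}$ and $t=\log N$. Let $A(x)$ be the set containing $x$, or the empty set if there is none. For $x\in\X_j$, property (III) and~(\ref{equ.balls}) give $\E\mu(A(x))\le2/N$. So $\mu(A(x))$ exceeds $40/N=\eps/m^*(c,\eps)$ with probability at most $1/20$. By (II), $x$ lies in a set of measure at most $40/N$ with probability at least $1/20$. By Fubini's theorem there is an outcome in which such sets cover a part of $\X_j$ of measure at least $\mu(\X_j)/20$. Intersect these sets with $\X_j$, and give each the height $h=2^{-j}$.

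Collect the sets so obtained for all even $j$. Two sets with the same $j$ are at distance at least $2^{-j}/(\tau L)$, by (I). If $x\in\X_j$ and $x'\in\X_{j'}$ with $j'\ge j+2$, then
\[L\,d(x,x')\ge\rho(x,x')\ge r(x)-r(x')\ge2^{-j-1}.\]
In both cases the two heights sum to at most $2^{1-j}$. As $\tau\ge2$, Lemma~\ref{lem.label} applies with $\Lambda=2\tau L$, and
\[\frac1{20}\sum_{j\text{ even}}2^{-j}\mu(\X_j)\le2c\tau L+2\eps.\]
The same holds for odd $j$. Since $r(x)\le2^{1-j}$ on $\X_j$, Inequality~(\ref{equ.radius}) follows.

\noindent Step 2: We build a partition by a greedy rule familiar from facility location \citep{Mettu03}. Start with $U=\X$. While $U$ is nonempty, choose $z\in U$ with $r(z)\le\inf_Ur+\eps$, and remove from $U$ the cell
\[\{x\in U:\ \rho(x,z)\le r(x)+r(z)\}.\]
Any two chosen points satisfy $\rho(z,z')>r(z)+r(z')$. Their closed $\rho$-balls of radii $r(z)$ and $r(z')$ are thus disjoint, and by~(\ref{equ.balls}) the process ends after at most $N$ steps. On the cell of $z$ we have $\rho(x,z)\le2r(x)+\eps$. Approximating $f$ on this cell by $f(z)$, we get
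\[\E_{f\sim\nu}\dev(f,\Pi)\le\int(2r(x)+\eps)\,d\mu(x)\le320\,c\tau L+321\eps.\]

\noindent Step 3: Since $\nu$ was arbitrary, Lemma~\ref{lem.minimax} gives the random partition, and Proposition~\ref{prop.kernel} gives the kernel.
\end{proof}

Theorem~\ref{thm.main} and Proposition~\ref{prop.kernel} together identify the quantity that governs learning from robustness.

\begin{corollary}
Let $N(b,\eta)$ be the least $N$ for which an $(N,b,\eta)$-partition exists. With $\tau$ as in Theorem~\ref{thm.main},
\[\frac{\eps}{40}\,N(320\tau c,\,322\eps)\ \le\ m^*(c,\eps)\ \le\ \Big\lceil\frac{196}{\eps^2}\,N(c,\,\eps/2)\Big\rceil.\]
\end{corollary}

In the next three remarks, $b=320\tau c$ and $\eta=322\eps$.

\begin{remark}[Box uncertainty]
Let $\mathcal B_P(\gamma)$ be the infimum of $\E\sup_{d(x,z)\le\gamma}[1-yh(z)]$ over $\{-1,+1\}$-valued classifiers $h$. This is twice the usual adversarial Bayes error. Thresholding a Lipschitz classifier at a uniform level in $[-1,1]$ shows that $\mathcal B_P(\gamma)\le\Rob_P(\gamma)$. Conversely, $h$ is $(2/\gamma)$-Lipschitz on the set of points around which it is constant up to radius $\gamma$, so $\Rob_P(b)\le\mathcal B_P(\gamma)+2b/\gamma$. Hence, if some rule reaches $\mathcal B_P(c)+\eps$ for all $P$ from $M$ samples, then $m^*(c,\eps)\le M$, and the SVM reaches $\mathcal B_P(b/\eps)+O(\eps)$ from $O(M/\eps^3)$ samples.
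\end{remark}

\begin{remark}[Robust output]
The same partition also yields a classifier that is itself robust. Let $Sf$ be the conditional $\mu$-expectation of $f$ given the cell, averaged over $\Pi$, and let $R_m$ be the empirical risk. Then $\|f-Sf\|_1\le2(bL(f)+\eta)$. Summing the sampling errors of the cells gives $\E\sup_f|R_P(Sf)-R_m(Sf)|\le\sqrt{N/m}$. So for any $a>0$, minimizing $R_m(Sf)+(a+2b)L(f)$ over $\F$ to within $\eps$ gives a classifier whose expected worst-case risk at budget $a$ is at most $\Rob_P(a+4b)+4\eta+\eps+2\sqrt{N/m}$.
\end{remark}

\begin{remark}[Unlabeled data]
The kernel depends on $\mu$, as does the rule it competes with. Unlabeled data can replace this knowledge. Suppose $\X$ is divided into $T$ bricks of diameter at most $c$, and let $\pi$ send each brick to one of its points. With high probability, $O(T/\eps^2)$ unlabeled samples give an estimate $\mu'$ of the law of $\pi(x)$ with $\ell_1$ error at most $\eps$. For any mixture $\nu$, sampling one point from each cell of $\Pi$ shows that some set $Z$ of at most $N$ points has $\int\rho_\nu(x,Z)\,d\mu\le2(bL_\nu+\eta)$. Replacing $\mu$ by $\mu'$ adds at most $cL_\nu+\eps$. By Lemma~\ref{lem.minimax}, $\mu'$ has an $(N,2b+c,2\eta+2\eps)$-partition. Any such partition, pulled back by $\pi$, is an $(N,2b+2c,2\eta+3\eps)$-partition for $\mu$. The number of bricks therefore enters only the unlabeled sample size.
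\end{remark}

\section{Euclidean Disturbances}\label{sec.euclid}

The factor $\tau$ comes entirely from Lemma~\ref{lem.cut}, where a point has to avoid the cuts one at a time. For Euclidean disturbances we can smooth the cuts and let their effects cancel. A square-root gain in terms of the dimension is known for Euclidean partitions \citep{Charikar98}. Here it must hold for whole neighborhoods of a point, and without reference to the dimension.

\begin{theorem}\label{thm.euclid}
If $\X$ is a subset of a Hilbert space and $d$ is the induced metric, then Theorem~\ref{thm.main} holds with $\tau=88\sqrt{\log N}$.
\end{theorem}
\begin{proof}
It suffices to prove Lemma~\ref{lem.cut} with $\tau=88\sqrt t$. We use the regularization theorem of \citet{Lasry86}: for a bounded $L$-Lipschitz function $f$ on a Hilbert space and any $s>0$, there is a differentiable $L$-Lipschitz function $u$ with $|u-f|\le s$ whose gradient is $(L^2/s)$-Lipschitz.

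\noindent Step 1: We define the construction. Put $\omega=8L_\nu/r$ and $s_f=L(f)/\omega$, so that $\E_\nu s_f=r/8$. Extend each nonconstant $f$ in the support of $\nu$ to the Hilbert space, and let $u_f$ be its regularization with $s=s_f$. Let $\chi(v)=\int_{-\infty}^v\max(1-|v'|,0)\,dv'$. This function is $0$ below $-1$ and $1$ above $1$, and both $\chi$ and $\chi'$ are $1$-Lipschitz.

Draw a Poisson process of pairs $a=(f,\theta)$, with $f$ nonconstant and $\theta\in[-1,1]$, of intensity $(20t/r)\,\nu(df)\,d\theta$. For each pair set
\[\psi_a(x)=\chi\big((u_f(x)-\theta)/s_f\big).\]
Then $\|\nabla\psi_a\|\le\omega$, and $\nabla\psi_a$ is $2\omega^2$-Lipschitz. Let $T$ be the number of pairs and $\Psi(x)=(\psi_a(x))_a\in[0,1]^T$. Let $p_x$ be the Gaussian density on $\R^T$ with mean $\Psi(x)$ and identity covariance.

We sample from all the $p_x$ at once, by correlated sampling \citep{Kleinberg02}. Draw a second Poisson process, of unit intensity on $\R^T\times[0,\infty)\times[0,\infty)$, and read its points as (location $z$, height, time). A point is {\em under} a function $p$ if its height is at most $p(z)$. The {\em tag} of $x$ is the earliest point under $p_x$. Almost surely all tags exist, because all the $p_x$ lie between two fixed positive integrable functions.

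\noindent Step 2: We show that distant points rarely share a tag. Given $\Psi$, the tags of $x$ and $x'$ agree with probability
\[\frac{\int\min(p_x,p_{x'})}{\int\max(p_x,p_{x'})}\le\int\sqrt{p_xp_{x'}}=\exp\big(-\|\Psi(x)-\Psi(x')\|^2/8\big).\]
If $\theta$ lies between $f(x)$ and $f(x')$, at distance at least $2s_f$ from both, then $|\psi_a(x)-\psi_a(x')|=1$. When $\rho_\nu(x,x')\ge r$, the number of such pairs is Poisson with mean at least $(20t/r)(r-4\E_\nu s_f)=10t$. So the tags agree with probability at most $\exp(-10t(1-e^{-1/8}))\le e^{-t}$.

\noindent Step 3: We show that the tag is often constant on a ball. Put $\beta=(120t)^{-1/2}$ and $\delta=\beta/\omega$, so that $\delta\ge r/(88\sqrt t\,L_\nu)$. Fix $x$, and call a pair {\em active} if $|u_f(x)-\theta|\le2s_f$. For an inactive pair, $\psi_a$ is constant on the ball of radius $\delta$ around $x$, because $u_f$ differs from $u_f(x)$ by at most $\beta s_f$ there. The number $J$ of active pairs has mean at most $10t$. So with probability at least $1/2$ we have $J\le20t$, that is, $J\beta^2\le1/6$. Assume this.

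Let $\|x'-x\|\le\delta$, and write $\Delta=\Psi(x')-\Psi(x)$ and $G=z-\Psi(x)$. Then
\[\log\frac{p_{x'}(z)}{p_x(z)}=\langle G,\Delta\rangle-\frac{\|\Delta\|^2}2.\]
For active pairs, $|\Delta_a|\le\beta$ and $|\Delta_a-\langle\nabla\psi_a(x),x'-x\rangle|\le\beta^2$. With all sums over active pairs,
\[\Big|\log\frac{p_{x'}(z)}{p_x(z)}\Big|\le\delta\Big\|\sum_aG_a\nabla\psi_a(x)\Big\|+\beta^2\sum_a|G_a|+\frac{J\beta^2}2\le\frac12+Q(G),\]
where we used $v\le1/4+v^2$ and $|G_a|\le(1+G_a^2)/2$, and set
\[Q(G)\triangleq\delta^2\Big\|\sum_aG_a\nabla\psi_a(x)\Big\|^2+\frac{\beta^2}2\sum_aG_a^2.\]
This bound does not depend on $x'$. Hence $p_x^-\le p_{x'}\le p_x^+$ throughout the ball, where $p_x^\pm=p_x\exp(\pm(1/2+Q))$.

The quadratic form $Q$ is positive semidefinite, with trace at most $3J\beta^2/2\le1/4$. For a standard Gaussian $G$ this gives $\E e^{Q}\le(1-2\operatorname{tr}Q)^{-1/2}\le\sqrt2$ and $\E e^{-Q}\ge e^{-1/4}$. Therefore the earliest point under $p_x^+$ is also under $p_x^-$ with probability
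\[\frac{\int p_x^-}{\int p_x^+}\ge\frac{e^{-5/4}}{\sqrt2}>\frac15.\]
When this happens, that point is the tag of every $x'$ in the ball.

Keep $x$ if $J\le20t$ and this last event occurs, and group the kept points by their tags. Step~3 gives properties (I) and (II), and Step~2 gives (III).
\end{proof}

\section{Limits of Kernelization}\label{sec.lower}

We next show that the increase in the budget is not an artifact of partition kernels or of the hinge loss. By a {\em kernel method} we mean any rule that returns the sign or the clipped value of
\[\alpha_0+\sum_{i=1}^m\alpha_ik(x_i,\cdot).\]
The kernel may depend on $\mu$ and on the training inputs, but not on the labels. The coefficients are arbitrary functions of the labeled sample.

\begin{theorem}\label{thm.lower}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. For all large $M$ there are a finite metric space, a measure $\mu$ on it, and distributions $P_1,\dots,P_n$ with marginal $\mu$, such that:
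\begin{enumerate}
\item $m^*(c,\eps)\le M$ for $c=C_\eps\log\log M/\log M$;
\item $\Rob_{P_j}(b)\le2\sqrt b$ for all $j$ and all $b>0$;
\item every kernel method with at most $e^{\sqrt M}$ samples has expected risk at least $9/10$ on some $P_j$.
\end{enumerate}
The same holds for a finite subset of a Euclidean space, with $c=C_\eps\sqrt{\log\log M/\log M}$.
\end{theorem}

By Items 2 and 3, kernel methods stay far from the robust Bayes risk even at budget $1/100$. Thus $\tau$ cannot be $o(\log N/\log\log N)$ in Theorem~\ref{thm.main}, and it cannot be $o(\sqrt{\log N/\log\log N})$ in Theorem~\ref{thm.euclid}.

\begin{proof}
The first space is a grid with the $\ell_\infty$ metric. It has many independent Lipschitz functions, namely the coordinates, but each Lipschitz function essentially depends on few of them \citep{Austin16}. We then reproduce the square root of this metric inside a Euclidean space. The value of $C_\eps$ may change from line to line, and it is enough to prove Item~1 with $9\eps$ in place of $\eps$.

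Let $n=\lceil e^{2\sqrt M}\rceil$. Let $K\ge2$ be chosen below, and let $q=2^B$ satisfy $K/\eps\le q<2K/\eps$. Divide $[0,1]^n$ into cubes of side $1/q$. Let $\Y$ be the set of their centers, with the $\ell_\infty$ metric $d_\Y$ and the uniform measure. Under $P_j$ the label of $x$ is $y_j(x)=\sgn(x_j-1/2)$.

\noindent Step 1: We prove Items 2 and 3. The classifier $\clip((x_j-1/2)/a)$ is $(1/a)$-Lipschitz. Its risk is the mean of $\max(1-|x_j-1/2|/a,0)$. This function is convex on each grid interval, so the mean is at most its integral, which is at most $a$. Taking $a=\sqrt b$ gives Item~2.

Run a kernel method on all the $P_j$ with the same $m$ training inputs and the same kernel, and call the outputs $\hat f_j$. Fix $\theta\in(-1,1)$. The vector $(\sgn(\hat f_j(x)-\theta))_{j\le n}$ is determined by the signs of $n$ affine functions of the $m$ kernel values at $x$. An arrangement of $n$ hyperplanes in $\R^m$ has at most $(2n+1)^m$ faces, so this vector ranges over a set $V\subseteq\{-1,+1\}^n$ of at most that size. Under $\mu$ the labels $y_j(x)$ are independent uniform signs. Hence
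\[\E_x\sum_jy_j(x)\sgn(\hat f_j(x)-\theta)\le\E_x\max_{v\in V}\sum_jy_j(x)v_j\le\sqrt{2nm\log(2n+1)}.\]
Averaging over a uniform $\theta$ gives
\[\frac1n\sum_jR_{P_j}(\hat f_j)\ge1-\sqrt{2m\log(2n+1)/n},\]
and Item~3 follows.

\noindent Step 2: We construct a set $\mathcal G$ of classifiers on $\Y$ with
\begin{equation}\label{equ.net}
\log|\mathcal G|\le\exp(C_\eps K\log K)\log(2n),
\end{equation}
such that for every $P$ with uniform marginal and every $K$-Lipschitz classifier $f$, some $g\in\mathcal G$ has $R_P(g)\le R_P(f)+5\eps$.

Extend $f$ to $[0,1]^n$, so that $\sum_j|\partial_jf|\le K$ almost everywhere. Let $\bar f:\Y\to[-1,1]$ be its average over each small cube. Then $|\bar f-f|\le\eps$ on $\Y$. Identify $\Y$ with $\{0,1\}^{nB}$ through binary expansions. Flipping digit $i$ of coordinate $j$ moves a point within a dyadic interval of length $2^{1-i}$, and so changes $\bar f$ by at most $2^{1-i}\int|\partial_jf|$ on average. The sum of these averages over all digits is at most $2K$.

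The total influence $I(h)$ of a Boolean function $h$ is the sum, over digits, of the probability that flipping the digit changes $h$. For $\theta$ uniform in $[-1,1]$, the function $h_\theta=\sgn(\bar f-\theta)$ has $\E R_P(h_\theta)=R_P(\bar f)$ and $\E I(h_\theta)\le K$. So some $h=h_\theta$ satisfies $R_P(h)+(\eps/K)I(h)\le R_P(\bar f)+\eps\le3$. In particular,
\[R_P(h)\le R_P(f)+2\eps,\qquad I(h)\le3K/\eps.\]

We now use Theorem~1.2 of \citet{Kelman20}. For each $\eta>0$ there is a $C$ such that, for every nonconstant Boolean $h$ and $\tilde I=I(h)/\Var(h)$, the nonconstant Fourier coefficients of magnitude at most $2^{-C\tilde I\log(1+\tilde I)}$ have total squared weight at most $\eta\Var(h)$. Either $\Var(h)\le\eps^2$, or $\tilde I\le3K/\eps^3$. In both cases $h$ is within $\eps$ in $L^2$ of a sum of at most $s=\lceil\exp(C_\eps K\log K)\rceil$ terms of its Fourier expansion. Since $I(h)=\sum_S|S|\hat h(S)^2$, dropping the terms of degree above $3K/\eps^3$ costs at most $\eps$ more. So does rounding the coefficients toward zero to multiples of $\eps/s$. Let $\mathcal G$ consist of the clipped values of all polynomials of the resulting form. There are at most $[(nB+1)^{3K/\eps^3}(2s/\eps+1)]^s$ of them, which gives~(\ref{equ.net}).

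\noindent Step 3: We prove Item~1 for $\Y$. Take $K=\kappa\log M/\log\log M$, with $\kappa=\kappa(\eps)$ so small that the exponential in~(\ref{equ.net}) is at most $M^{1/4}$. Then $\log|\mathcal G|=O(M^{3/4})$. For large $M$, empirical risk minimization over $\mathcal G$ with $M$ samples has expected excess risk at most $\eps$. In Proposition~\ref{prop.dual} only functions with $L(f)\le1/c$ matter, since $f=0$ has risk $1$. Hence $m^*(1/K,6\eps)\le M$.

\noindent Step 4: We pass to a Euclidean space. By Theorem~1 of \citet{Andoni18}, the square root of any finite metric embeds, with distortion arbitrarily close to $1$, in the space of probability measures on $\R^3$ with the quadratic Wasserstein distance $W_2$. The measures in their construction are uniform on finite sets of a common size. So we may choose such measures $\lambda_u$, $u\in\Y$, with
\[\sqrt{d_\Y(u,u')}\le W_2(\lambda_u,\lambda_{u'})\le2\sqrt{d_\Y(u,u')}.\]
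Let $D$ be the diameter of the union of their supports. By repeating points, write $\lambda_u$ as the empirical measure of a vector $v_u\in(\R^3)^T$, where $T$ may be as large as we wish. Give $(\R^3)^T$ the Euclidean norm $(T^{-1}\sum_i|v_i|^2)^{1/2}$. Let $O_u$ be the orbit of $v_u$ under permutations of the $T$ entries, and let $\X=\bigcup_uO_u$. To sample from $\mu$, choose $u$ and then the permutation uniformly.

An optimal coupling of two such empirical measures is given by a permutation. So the distance between $O_u$ and $O_{u'}$ is $W_2(\lambda_u,\lambda_{u'})$. Since $d_\Y\le1$, the map $\pi:\X\to\Y$ that sends $O_u$ to $u$ is $1$-Lipschitz. Give $x$ the label $y_j(\pi(x))$ under $P_j$. Step~1 then proves Items 2 and 3 without change.

For Item~1 put $c=(\eps K)^{-1/2}$, and let $f$ be a classifier on $\X$ with $L(f)\le1/c$. We use twice the following fact. If $|\phi(u)-\phi(u')|\le\eps+A\,d'(u,u')$ for a metric $d'$, then $\min_{u'}[\phi(u')+A\,d'(\cdot,u')]$ is $A$-Lipschitz and lies between $\phi-\eps$ and $\phi$.

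Let $\tilde f(u)$ be the mean of $f$ on $O_u$. Applying one uniform permutation to a closest pair of points of $O_u$ and $O_{u'}$ gives
\[|\tilde f(u)-\tilde f(u')|\le(2/c)\sqrt{d_\Y(u,u')}\le\eps+K\,d_\Y(u,u').\]
So $\tilde f$ is within $\eps$ of a $K$-Lipschitz classifier on $\Y$. Next, if permutations $\sigma,\sigma'$ differ in a fraction $H$ of the positions, then
\[|f(\sigma v_u)-f(\sigma'v_u)|\le(D/c)\sqrt H\le\eps+KD^2H.\]
A function of a uniform permutation that is $A$-Lipschitz in the metric $H$ has variance $O(A^2/T)$ \citep{Maurey79}. As $KD^2$ does not depend on $T$, a large enough $T$ ensures $\|f-\tilde f\circ\pi\|_1\le2\eps$ for all such $f$. Thus every $f$ that matters in Proposition~\ref{prop.dual} is within $3\eps$ in $L^1(\mu)$ of a $K$-Lipschitz function of $\pi(x)$. The rule of Step~3, applied to $\pi(x)$, gives $m^*(c,9\eps)\le M$.
\end{proof}

The same construction can be run with $c$ and $\eps$ fixed and small, and $n\to\infty$. Then $m^*(c,\eps)=O(\log n)$, while every kernel method needs $\Omega(n/\log n)$ samples. So at an unchanged budget the gain from using robustness directly can be exponential, even for Euclidean disturbances.

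\section{Regularization Without Robustness}\label{sec.converse}

Theorem~\ref{thm.main} converts a guarantee based on robustness into one based on regularization. If robustness alone explained why SVMs generalize, one would expect a conversion in the other direction, at least for a well-chosen metric. There is none.

\begin{theorem}\label{thm.converse}
For every $n\ge2$ there is a finite set $\X$ of unit vectors in $\R^n$ with the following properties. Let $\mu$ be uniform on $\X$, let $w$ be a standard Gaussian vector, and let $P_w$ give $x$ the label $\sgn\langle w,x\rangle$.
\begin{enumerate}
\item The SVM~(\ref{equ.svm}) with the linear kernel has $\E R_{P_w}(f_m)=O((n/m)^{1/4})$, on average over $w$.
\item For every metric $d$ on $\X$ and every $c>0$ with $\E_w\Rob_{P_w}(c)\le1/20$, we have $m^*(c,1/4)>e^{n/8}/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a maximal set of unit vectors with pairwise angles at least $\pi/3$. A spherical cap of angular radius $\pi/3$ has measure at most $e^{-n/8}$, so $|\X|\ge e^{n/8}$. The vector $w/a$ has average hinge loss at most $a$, and $\E\|w\|\le\sqrt n$. Item~1 follows from~(\ref{equ.oracle}) with $a=(n/m)^{1/4}$.

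For Item~2, note that $P_w$ takes finitely many values. By Proposition~\ref{prop.dual} we can choose classifiers $f_w$ such that $\bar R=\E R_{P_w}(f_w)$ and $\bar L=\E L(f_w)$ satisfy $\bar R+c\bar L\le1/15$. Call $x$ good if $\E_w|f_w(x)-\sgn\langle w,x\rangle|\le1/6$. The good points have measure at least $1-6\bar R$. Two distinct points get different labels with probability at least $1/3$. So for distinct good points,
\[\bar L\,d(x,x')\ge\E_w|f_w(x)-f_w(x')|\ge2/3-1/3=1/3.\]
Suppose $m^*(c,1/4)\le|\X|/4$. Then Lemma~\ref{lem.label} applies to the good singletons, with heights $1$ and $\Lambda=6\bar L$. It gives $1-6\bar R\le6c\bar L+1/2$, which contradicts $\bar R+c\bar L\le1/15$.
\end{proof}

\section{Concluding Remarks}\label{sec.conclude}

We have compared robustness and regularization by what they allow one to learn. For every metric and every input distribution, a kernel SVM does as well as the best method that relies on robustness alone. It pays a factor in sample size that depends only on the accuracy, a constant factor in the accuracy, and a logarithmic factor in the disturbance budget. The last factor is $\log m$ in general and $\sqrt{\log m}$ for Euclidean disturbances. For metric disturbance models, this bounds the gain that \citet{Xu09} asked about. In the opposite direction the gap is exponential, so regularization supplies something that robustness to such disturbances does not.

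Some questions remain open. Our upper and lower bounds on $\tau$ differ by $\log\log m$, or by its square root in the Euclidean case. This comes from the extra logarithm in the theorem of \citet{Kelman20}. We have not optimized the dependence on $\eps$. Finally, the kernel is obtained from a minimax argument, and we make no claim that it can be computed efficiently. It would be useful to know when a kernel learned from unlabeled data in polynomial time has the same property.

\appendix
\section*{Appendix A.}
We prove Inequality~(\ref{equ.oracle}) by the method of \citet{Bartlett02}. The clipped loss $1-y\clip\langle w,\Phi(x)\rangle$ takes values in $[0,2]$ and is at most the hinge loss. Let $\Gamma(w)$ be its expectation minus its empirical mean, and let $Z_j=\sup_{\|w\|\le j}\Gamma(w)$ for $j=1,2,\dots$. Symmetrization and contraction give $\E Z_j\le2j/\sqrt m$. By the bounded differences inequality, $Z_j$ exceeds $(2j+u)/\sqrt m$ with probability at most $e^{-u^2/2}$. Considering the shells $j-1\le\|w\|\le j$, we get
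\[\E\sup_w\Big[\Gamma(w)-\frac{3\|w\|}{\sqrt m}\Big]\le\frac3{\sqrt m}+\sum_{j\ge1}\E\max\Big[Z_j-\frac{3j}{\sqrt m},0\Big]\le\frac1{\sqrt m}\Big(3+\sum_{j\ge1}\int_j^\infty e^{-u^2/2}du\Big).\]
The last sum is at most $\int_0^\infty ue^{-u^2/2}du=1$. Hence $\E R_P(f_m)$ is at most $4/\sqrt m$ plus the expected optimal value of~(\ref{equ.svm}). Bounding that value by the objective at a fixed $w$ proves~(\ref{equ.oracle}).

\begin{thebibliography}{99}

\bibitem[Andoni et~al.(2018)]{Andoni18}
A.~Andoni, A.~Naor, and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 51, 2018. arXiv:1509.08677.

\bibitem[Ashlagi et~al.(2026)]{Ashlagi26}
Y.~Ashlagi, R.~Livni, S.~Moran, and T.~Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

\bibitem[Austin(2016)]{Austin16}
T.~Austin. On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel Journal of Mathematics}, 211, 2016.

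\bibitem[Bartlett and Mendelson(2002)]{Bartlett02}
P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem[Benedek and Itai(1991)]{Benedek91}
G.~Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86, 1991.

\bibitem[Bizeul and Klartag(2025)]{Bizeul25}
P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

\bibitem[Blanchet and Murthy(2019)]{Blanchet19}
J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 44, 2019.

\bibitem[Boser et~al.(1992)]{Boser92}
B.~Boser, I.~Guyon, and V.~Vapnik. A training algorithm for optimal margin classifiers. In \emph{COLT}, 1992.

\bibitem[Charikar et~al.(1998)]{Charikar98}
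M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha, and S.~Plotkin. Approximating a finite metric by a small number of tree metrics. In \emph{FOCS}, 1998.

\bibitem[Cortes and Vapnik(1995)]{Cortes95}
C.~Cortes and V.~Vapnik. Support-vector networks. \emph{Machine Learning}, 20, 1995.

\bibitem[Cranko et~al.(2021)]{Cranko21}
Z.~Cranko, Z.~Shi, X.~Zhang, R.~Nock, and S.~Kornblith. Generalised Lipschitz regularisation equals distributional robustness. In \emph{ICML}, 2021.

\bibitem[Donoho et~al.(1990)]{Donoho90}
D.~Donoho, R.~Liu, and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{The Annals of Statistics}, 18, 1990.

\bibitem[Gottlieb et~al.(2014)]{Gottlieb14}
L.-A.~Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient classification for metric data. \emph{IEEE Transactions on Information Theory}, 60, 2014.

\bibitem[HaoChen et~al.(2021)]{HaoChen21}
J.~HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}, 2021.

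\bibitem[Indyk and Motwani(1998)]{Indyk98}
P.~Indyk and R.~Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In \emph{STOC}, 1998.

\bibitem[Johnson et~al.(2023)]{Johnson23}
D.~Johnson, A.~El~Hanchi, and C.~Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. In \emph{ICLR}, 2023. arXiv:2210.01883.

\bibitem[Juditsky and Nemirovski(2018)]{Juditsky18}
A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{The Annals of Statistics}, 46, 2018.

\bibitem[Kamath et~al.(2020)]{Kamath20}
P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem[Kawaguchi et~al.(2022)]{Kawaguchi22}
K.~Kawaguchi, Z.~Deng, K.~Luh, and J.~Huang. Robustness implies generalization via data-dependent generalization bounds. In \emph{ICML}, 2022.

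\bibitem[Kelman et~al.(2020)]{Kelman20}
E.~Kelman, G.~Kindler, N.~Lifshitz, D.~Minzer, and M.~Safra. Towards a proof of the Fourier--entropy conjecture? \emph{Geometric and Functional Analysis}, 30, 2020. arXiv:1911.10579.

\bibitem[Kleinberg and Tardos(2002)]{Kleinberg02}
J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{Journal of the ACM}, 49, 2002.

\bibitem[Lasry and Lions(1986)]{Lasry86}
J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55, 1986.

\bibitem[Lee et~al.(2014)]{Lee14}
J.~Lee, S.~Oveis~Gharan, and L.~Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{Journal of the ACM}, 61, 2014.

\bibitem[Maurey(1979)]{Maurey79}
B.~Maurey. Construction de suites sym\'etriques. \emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 288, 1979.

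\bibitem[Mettu and Plaxton(2003)]{Mettu03}
R.~Mettu and C.~G.~Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 32, 2003.

\bibitem[Rahimi and Recht(2007)]{Rahimi07}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem[Shafieezadeh-Abadeh et~al.(2019)]{Shafieezadeh19}
S.~Shafieezadeh-Abadeh, D.~Kuhn, and P.~Mohajerin~Esfahani. Regularization via mass transportation. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[von Luxburg and Bousquet(2004)]{Luxburg04}
U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{Journal of Machine Learning Research}, 5, 2004.

\bibitem[Warmuth and Vishwanathan(2005)]{Warmuth05}
M.~Warmuth and S.~V.~N.~Vishwanathan. Leaving the span. In \emph{COLT}, 2005.

\bibitem[Xu et~al.(2009)]{Xu09}
H.~Xu, C.~Caramanis, and S.~Mannor. Robustness and regularization of support vector machines. \emph{Journal of Machine Learning Research}, 10, 2009. arXiv:0803.3490.

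\bibitem[Xu and Mannor(2012)]{Xu12}
H.~Xu and S.~Mannor. Robustness and generalization. \emph{Machine Learning}, 86, 2012.

\end{thebibliography}

\end{document}
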